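\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Difference-in-Differences with Endogenous Misclassification of Unknown Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the average treatment effect on the treated (ATT) is identified in a difference-in-differences design if treatment status is misreported in both directions and the errors depend on the outcomes. We assume that, in each true treatment group, the distribution of the reports depends on the $n$ outcomes through an unknown smooth index, of dimension $k_0$ for the untreated and $k_1$ for the treated. We need no parametric distribution, no independence between reports and no instrument. If the distribution of the reports has $m$ free probabilities, the ATT is generically point identified if and only if $1\le k_0,k_1\le n-1$ and $m\ge k_0+k_1+2$. With scalar indices, three arbitrarily correlated reports are enough and two are not. One report is enough if there is a four-valued instrument. Identification comes from the endogeneity itself and fails when errors are non-differential. Under explicit rank conditions we obtain a closed-form expression for the ATT and a $\sqrt N$-consistent, asymptotically normal two-step estimator.
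\end{abstract}

\section{Introduction}

Program participation is often misreported, and people who misreport it differ from people who do not. Most corrections for a misclassified regressor nevertheless assume that, given the truth, the error is unrelated to the outcome. Negi and Negi (2022) show what goes wrong in difference-in-differences (DID) when this assumption fails. The reported groups are contaminated, and their counterfactual trends may diverge even though those of the true groups are parallel. They recover the ATT from a partial observability probit, assuming that there are no false positives, that the errors are jointly normal, and that an excluded variable shifts misreporting.

In this paper, we ask whether the ATT can be recovered without any of these three assumptions. The researcher observes $n\ge2$ continuous outcomes and one or more reports of treatment status, for example from the respondent, another household member and a local register. The reports may be correlated in any way. We keep one feature of parametric models of misreporting, namely that outcomes affect the reports through an index. The index is an unknown nonlinear function, it differs between the treated and the untreated, and its effect on the joint distribution of the reports is unknown.

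The paper makes three contributions. The first is an exact condition for generic identification. Let $k_0$ and $k_1$ be the dimensions of the two indices, and let $m$ be the number of free probabilities in the distribution of the reports. Theorems \ref{thm:id} and \ref{thm:sharp} show that the ATT is generically identified if and only if
\begin{equation}\label{threshold}
1\le k_0,k_1\le n-1\qquad\text{and}\qquad m\ge k_0+k_1+2 .
\end{equation}
Given enough reports, misreporting may therefore depend on the outcome path through an unknown map that discards only one dimension. Genericity is required of the true structure alone, and not of the structures that compete with it. When $n>k_0+k_1$, it can be replaced by ordinary rank conditions.

The lower bound $k_d\ge1$ says that endogeneity helps. At each outcome value, the observed distribution of the reports lies on the segment joining the distributions for the two true groups. The conditional probability of treatment is its position on that segment. With non-differential errors there is a single segment, and the data do not reveal where it ends. With endogenous errors the segment moves, and its ends are the only points of its line that move in so few directions.

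The second contribution concerns the two-period design with three reports. There we describe the exception to identification explicitly: it occurs when the log odds of treatment are additive in the two indices (Theorem \ref{thm:two}). The third is a formula for the probability of true treatment in terms of two eigenvalues of an observable matrix. It gives a $\sqrt N$-consistent estimator of the ATT that estimates neither the indices nor the misreporting functions (Theorem \ref{thm:clt}).

Section \ref{lit} reviews related work and Section \ref{model} sets up the model. Section \ref{ident} gives the identification results, and Section \ref{fewer} shows that (\ref{threshold}) is necessary. Section \ref{est} presents the estimator and Section \ref{end} concludes. Proofs are in the Appendix.

\section{Related Literature}\label{lit}

The study of misclassified binary regressors goes back to Aigner (1973). Kane, Rouse, and Staiger (1999) and Black, Berger, and Scott (2000) obtain point identification from two reports whose errors are unrelated to each other and to the outcome. Mahajan (2006), Lewbel (2007), Hu (2008), DiTraglia and Garc\'ia-Jimeno (2019), and Kasahara and Shimotsu (2022) use instruments and maintain non-differential error.

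With differential error, Kreider et al.\ (2012) and Ura (2018) derive bounds. In DID designs, Denteh and K\'edagni (2026) show that the usual estimand can have the wrong sign, and they bound the ATT using several data sources. Nguimkeu, Denteh, and Tchernis (2019) and Negi and Negi (2022) obtain point identification in one-sided parametric models built on Poirier (1980).

Our model is a two-component mixture. Three reports that are \emph{independent} given the true status and the outcomes identify it at each outcome value (Hall and Zhou, 2003; Allman, Matias, and Rhodes, 2009). That assumption rules out a common unobserved cause of errors, such as stigma. We replace it with the index restriction, and neither assumption implies the other. Henry, Kitamura, and Salani\'e (2014) let a known variable move the weights but not the components. This is our case $k_0=k_1=0$, in which they find a two-dimensional identified set. We know of no earlier nonparametric point identification result that allows two-sided outcome-dependent errors and unrestricted dependence between reports, without an instrument or validation data.

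The proofs borrow three classical ideas. Terracini (1911) observed that the tangent space to the union of the lines joining two varieties is constant along each line. Chiantini and Ciliberto (2006) use such tangency to study uniqueness of decompositions when the variety is known, whereas ours are unknown. The ends of our segments are focal points in the sense of Akivis and Goldberg (2004). Finally, the data may cover only a lower-dimensional part of the union of segments. We handle this with a version of the count of Taylor coefficients associated with Hilbert's (1902) thirteenth problem.

\section{DID, Parallel Trends, and Misclassified Reports}\label{model}

Let $D^\ast\in\{0,1\}$ be the true treatment status. The observed outcomes are $Y_0=Y_0(0)$ and $Y_1=Y_1(D^\ast)$, and $\Delta=Y_1-Y_0$. The vector $Y\in\R^n$ contains $Y_0$, $Y_1$ and the outcomes of any other periods. The target is $\tau=\E[Y_1(1)-Y_1(0)|D^\ast=1]$. We suppress covariates. The identification results can be applied conditionally on them, so they may enter every function below freely.

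\begin{assumption}[\textbf{Parallel trends}]\label{as:pt}
$\E[Y_1(0)-Y_0(0)|D^\ast]$ does not depend on $D^\ast$, and $\E|\Delta|<\infty$. The vector $Y$ takes values in an open set $\mathcal Y\subset\R^n$, on which it has a positive density $f$.
\end{assumption}

Write $\pi(y)=\PP(D^\ast=1|Y=y)$ and $p=\E[\pi(Y)]$. Then
\begin{equation}\label{att}
\tau=\mu_1-\mu_0=\frac{\mathrm{Cov}(\Delta,\pi(Y))}{p(1-p)},\qquad
\mu_1=\frac{\E[\pi\Delta]}{p},\quad \mu_0=\frac{\E[(1-\pi)\Delta]}{1-p}.
\end{equation}
It is thus enough to identify $\pi$. Treatment effects may be arbitrarily heterogeneous.

In place of $D^\ast$ we observe $J\ge1$ binary reports $D_1,\dots,D_J$. We may also observe an instrument $Z\in\{1,\dots,L\}$, where $L=1$ means that there is none. The distribution of the reports given $Z$ is described by
\[
m=L(2^J-1)
\]
numbers. Index them by pairs $(z_j,B_j)$, $j=1,\dots,m$, where $z_j$ is a value of $Z$ and $B_j$ is the product of a nonempty set of reports. Take $B_1=D_1$. Define $q(y)$ and $r_d(y)$ in $\R^m$ by
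\[
q_j(y)=\E[B_j|Y=y,Z=z_j],\qquad r_{d,j}(y)=\E[B_j|Y=y,Z=z_j,D^\ast=d].
\]
These vectors lie in a polytope $\mathcal S\subset\R^m$ with nonempty interior. Let $\iota$ be the first unit vector, and put
\[
e=r_1-r_0,\qquad \gamma=\iota'e .
\]
Smooth means infinitely differentiable, and $\nabla$ denotes the Jacobian matrix.

\begin{assumption}[\textbf{Index misclassification}]\label{as:index}
For known integers $k_0,k_1\ge0$:
\begin{itemize}
\item[a.] $\PP(Z=z|Y)>0$ for all $z$, and $\PP(D^\ast=1|Y,Z)=\pi(Y)$, where $\pi:\mathcal Y\to(0,1)$ is smooth.
\item[b.] $r_d(y)=A_d(t_d(y))$ for unknown smooth maps $t_d:\mathcal Y\to O_d$ and $A_d:O_d\to\mathcal S$, where $O_d\subset\R^{k_d}$ is open.
\item[c.] $\gamma(y)>0$ on $\mathcal Y$.
\end{itemize}
\end{assumption}

The exclusion restriction in part (a) is vacuous when $L=1$. Part (c) labels the groups: the treated are more likely than the untreated to give a positive first report. Part (b) is the substantive restriction. Non-differential misclassification is the case $k_0=k_1=0$, the absence of false positives is a special case of $k_0=0$, and $k_d\ge n$ imposes nothing beyond smoothness. The observable function $q$ satisfies
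\begin{equation}\label{mix}
q(y)=\pi(y)A_1(t_1(y))+(1-\pi(y))A_0(t_0(y)).
\end{equation}

We call $(\pi,t_0,t_1,A_0,A_1)$ a \emph{structure}. A \emph{competitor} is any structure that satisfies Assumption \ref{as:index} with the same $k_0,k_1$ and yields the same $q$. We mark its components with tildes. An object is \emph{identified} if all competitors agree on it. Parallel trends exclude no competitor, since one can always set $Y_1(0)=Y_0+\tilde\mu_0$ for the treated.

\section{Identification}\label{ident}

Let $\ell=1+k_0+k_1$ and $w=(\pi,t_1,t_0):\mathcal Y\to\R^\ell$. Derivatives of $A_d$ are evaluated at $t_d(y)$. The next two assumptions are imposed on the true structure only.

\begin{assumption}[\textbf{Curvature}]\label{as:curv}
For $y$ in a dense subset of $\mathcal Y$:
\begin{itemize}
\item[a.] The $\ell$ columns of $[\,e,\nabla A_1,\nabla A_0\,]$ are linearly independent. Call their span $T(y)$.
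\item[b.] For each $d$ and each nonzero $u\in\R^{k_d}$, there is $v\in\R^{k_d}$ with $\nabla^2A_d[u,v]\notin T(y)$.
\end{itemize}
\end{assumption}

The set of $y$ at which (a) and (b) both hold is open. When $k_d\ge1$, part (b) requires $m\ge\ell+1$, which is the second condition in (\ref{threshold}).

\begin{assumption}[\textbf{Rich variation}]\label{as:rich}
There are a set $\mathcal I$ of coordinates of $w$, possibly empty, and a dense set of points $y\in\mathcal Y$ at which:
\begin{itemize}
\item[a.] The coordinates outside $\mathcal I$ have linearly independent gradients.
\item[b.] The partial derivatives at $y$, of all orders $\ge1$, of the coordinates in $\mathcal I$ are algebraically independent over the field $\mathbb K_y$ generated over $\mathbb Q$ by those of the coordinates outside $\mathcal I$.
\end{itemize}
\end{assumption}

With $\mathcal I$ empty, this is the rank condition $\rank\nabla w=\ell$, which needs $n\ge\ell$. Part (b) is a genericity condition that substitutes for missing periods. It excludes countably many polynomial coincidences. For example, suppose that $\nabla(t_1,t_0)$ has full row rank on a dense set, and draw $\pi$ at random so that any finitely many of its derivatives at a point have a joint density. Then Assumption \ref{as:rich} holds almost surely with $\mathcal I=\{\pi\}$.

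\begin{theorem}[Identification of the ATT]\label{thm:id}
Let $1\le k_0,k_1\le n-1$. Under Assumptions \ref{as:pt}--\ref{as:rich}, the functions $\pi$, $r_0$, $r_1$ and the ATT are identified.
\end{theorem}

The theorem identifies the joint distribution of $(Y,D^\ast)$. Pre-treatment trends of the \emph{true} groups are therefore identified too. The argument is local in $y$, so it needs neither large support nor analyticity.

\subsection{Scalar Indices}

When $k_0=k_1=1$, the maps $A_0$ and $A_1$ are curves. An \emph{arc} is the image of a nonempty open interval.

\begin{corollary}\label{cor}
Let $k_0=k_1=1$ and let Assumptions \ref{as:pt} and \ref{as:index} hold. Suppose that no arc of $A_0$ or $A_1$ lies in a three-dimensional affine subspace. Then the ATT is identified under Assumption \ref{as:rich}. In particular, it is identified if $\nabla\pi$, $\nabla t_0$, $\nabla t_1$ are linearly independent on a dense set.
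\end{corollary}

\paragraph{Three reports and no instrument.} Suppose that report $a$ is correct in group $d$ when $\alpha_{ad}+t_d(Y)+V_a\ge0$. Given $(Y,D^\ast=d)$, let $(V_1,V_2,V_3)$ be normal with standard margins and any nonsingular correlation matrix $\Sigma_d$. Let the three intercepts in each group be distinct. As functions of the index value $s$, consider the constant $1$, the three probabilities $\Phi(\alpha_{ad}+s)$, and the probability that reports 1 and 2 are both correct. These are analytic, and they have five different orders of magnitude as $s\to-\infty$. They are therefore linearly independent on every interval, and the condition on arcs holds. If, in addition, the two indices and the log odds of $\pi$ are affine in $y$ with linearly independent slope vectors, the ATT is identified. The researcher does not need to know that anything is normal or linear.

\paragraph{One report and a discrete instrument.} Negi and Negi (2022) write two-sided misclassification as $D=D^\ast S+(1-D^\ast)(1-S)$, but solve only the one-sided case. Let $S=\mathbf 1\{\alpha_Z+V\ge0\}$, with $V\sim N(t_d(Y),\sigma_d^2)$ given $(Y,Z,D^\ast=d)$. By the same argument, the condition on arcs holds once $\alpha_Z$ takes four distinct values. Two binary instruments, as in their application, can supply four values.

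\subsection{Two Periods}

With two periods, Corollary \ref{cor} relies on genericity. When $m\ge7$, as with three reports, an explicit condition is available. Where $\nabla t_1$ and $\nabla t_0$ are independent, use $(t_1,t_0)$ as local coordinates and define
\[
\chi=\frac{\partial^2}{\partial t_1\,\partial t_0}\log\frac{\pi}{1-\pi}.
\]

\begin{theorem}[The $2\times2$ design]\label{thm:two}
Let $n=2$ and $k_0=k_1=1$, and let Assumptions \ref{as:pt} and \ref{as:index} hold.
\begin{itemize}
\item[a.] Suppose that no arc of $A_0$ or $A_1$ lies in a six-dimensional affine subspace. If, on a dense set, $\nabla t_1$ and $\nabla t_0$ are independent and $\chi\ne0$, then $\pi$, $r_0$, $r_1$ and the ATT are identified.
\item[b.] Suppose instead that $\pi/(1-\pi)=a(t_1)/b(t_0)$ for smooth positive functions $a$ and $b$. If $a$, $b$, $\gamma$ are bounded away from zero and $A_0,A_1$ are bounded away from the boundary of $\mathcal S$, then $\pi$ is not identified.
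\end{itemize}
\end{theorem}

With three reports, the condition on arcs says that the probabilities of the eight report patterns are linearly independent functions of the index on every interval. Part (b) shows that Assumption \ref{as:rich}(b) cannot simply be deleted from Theorem \ref{thm:id}.

\subsection{Staggered Adoption}

Now let $D^\ast\in\{0,\dots,G-1\}$ be the adoption cohort, and let the reports be categorical with $m$ free probabilities. Equation (\ref{mix}) becomes $q=\sum_g\pi_gA_g(t_g)$ with all $\pi_g>0$. In Assumption \ref{as:curv}, replace $e$ by the $G-1$ differences $r_g-r_0$. In Assumption \ref{as:rich}, take $w=(\pi_1,\dots,\pi_{G-1},t_0,\dots,t_{G-1})$. Replace Assumption \ref{as:index}(c) by the requirement that, at every $y$, the first report names cohort $g$ with higher probability in cohort $g$ than in any other cohort.

\begin{proposition}\label{prop:stag}
If all indices have dimension $k$, where $1\le k\le n-1$, then $\pi_0,\dots,\pi_{G-1}$ are identified under these assumptions. Hence so is every DID contrast between true cohorts.
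\end{proposition}

\section{Would Fewer Reports Work?}\label{fewer}

To make the term ``generic'' precise, take $\mathcal Y=(0,1)^n$. Let $\mathcal M$ be the set of structures with
\[
\pi:[0,1]^n\to(0,1),\qquad t_d:[0,1]^n\to(0,1)^{k_d},\qquad A_d:[0,1]^{k_d}\to\operatorname{int}\mathcal S,
\]
all smooth up to the boundary, and with $\gamma>0$ on $[0,1]^n$. Give $\mathcal M$ the topology of uniform convergence of each derivative. It is an open subset of a Fr\'echet space. A \emph{residual} subset, meaning one that contains a countable intersection of dense open sets, is therefore dense.

\begin{theorem}[Exact threshold]\label{thm:sharp}
The ATT is identified on a residual subset of $\mathcal M$ if and only if (\ref{threshold}) holds. If some $k_d$ is zero or at least $n$, identification fails at every structure in $\mathcal M$ with $\tau\ne0$. If $m\le k_0+k_1+1$, it fails on a nonempty open subset of $\mathcal M$.
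\end{theorem}

For scalar indices, the minimal designs are three reports, two reports with a binary instrument, and one report with a four-valued instrument. In the least restrictive case $k_0=k_1=n-1$, the number of reports needed without an instrument is $\lceil\log_2(2n+1)\rceil$.

Our results do not contain those of Negi and Negi (2022). The construction used in the proof for $k_0=0$ also works when there are no false positives, and when both groups share one index. In those cases some further restriction, such as their parametric one, is needed.

\section{Two-Step Solution}\label{est}

For estimation we require the rank conditions to hold throughout the support.

\begin{assumption}[\textbf{Regular design}]\label{as:est}
The data are an i.i.d.\ sample of size $N$, and the structure lies in $\mathcal M$ with $k_0,k_1\ge1$.
\begin{itemize}
\item[a.] One of the following holds at every point of $[0,1]^n$.
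\begin{itemize}
\item[(I)] Conditions (a) and (b) of Assumption \ref{as:curv} hold, and $\rank\nabla w=\ell$.
\item[(II)] $n=2$, $k_0=k_1=1$, $\nabla t_1$ and $\nabla t_0$ are independent, $\chi\neq0$, and $e$ and the first three derivatives of $A_0$ and $A_1$ are seven independent vectors.
\end{itemize}
\item[b.] $\PP(Z=z|Y)$ is bounded away from zero. The density $f$, extended by zero, is in $C^5(\R^n)$, and $\int(\partial^\kappa f)^2/f<\infty$ for $|\kappa|\le5$. On the cube, $f(y)\ge c\prod_a\{y_a(1-y_a)\}^C$ for some $c,C>0$.
\end{itemize}
\end{assumption}

Part (b) is of the kind used for average derivatives (H\"ardle and Stoker, 1989). Products of beta densities with parameters above 10 satisfy it.

Under part (a), $\pi$ can be computed from $q$ as follows.
\begin{enumerate}
\item \emph{Tangent space.} In design (I), $T$ is the column space of $\nabla q$. In design (II), let $P_2$ project onto the span of the five first and second partial derivatives of $q$. Let $\Lambda\ne0$ be a symmetric $2\times2$ matrix with
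\[
(I-P_2)\textstyle\sum_{a,b}\Lambda_{ab}\,\partial_a\partial_b\partial_cq=0,\qquad c=1,2 .
\]
Then $T=\spn\{\partial_1q,\partial_2q,\sum_{a,b}\Lambda_{ab}\partial_a\partial_bq\}$. In both designs, let $P$ be the orthogonal projection onto $T$.
\item \emph{Direction of the segment.} The vector $\bar e=e/\gamma$ is the only solution of $(I-P)\bar e=0$ and $(\partial_aP)\bar e=0$, $a=1,\dots,n$, with $\iota'\bar e=1$.
\item \emph{Position on the segment.} The matrix $H=\nabla\bar e\,\{(I-\bar e\iota')\nabla q\}^{+}$, where $+$ denotes the pseudoinverse, has a positive eigenvalue $\lambda_+$ of multiplicity $k_1$ and a negative eigenvalue $\lambda_-$ of multiplicity $k_0$. Its other eigenvalues are zero, and
\begin{equation}\label{formula}
\pi=\frac{\lambda_-}{\lambda_--\lambda_+}.
\end{equation}
\end{enumerate}

The first step of the estimator obtains $\hat q_j$ by regressing $B_j$, in the subsample with $Z=z_j$, on polynomials of degree at most $K$ in each coordinate of $Y$. It then computes $\hat\pi$ from $\hat q$ by the recipe above. Since $\hat q$ does not satisfy the rank restrictions exactly, we use three conventions:
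\begin{itemize}
\item The column space in design (I) keeps the leading $\ell$ singular values, and the pseudoinverse keeps the leading $\ell-1$.
\item Homogeneous equations are solved by the singular vector with the smallest singular value.
\item $\lambda_+$ is the mean of the $k_1$ largest real parts of the eigenvalues, and $\lambda_-$ is the mean of the $k_0$ smallest.
\end{itemize}
Where the recipe is undefined, set $\hat\pi=1/2$. The second step is the weighted DID
\[
\hat\tau=\frac{\sum_i\hat\pi(Y_i)\Delta_i}{\sum_i\hat\pi(Y_i)}-\frac{\sum_i(1-\hat\pi(Y_i))\Delta_i}{\sum_i(1-\hat\pi(Y_i))},
\]
where $i$ now indexes units.

\begin{theorem}[Asymptotic distribution]\label{thm:clt}
Under Assumptions \ref{as:pt}, \ref{as:index} and \ref{as:est}, formula (\ref{formula}) holds. If $K=\lfloor N^\zeta\rfloor$ with $\zeta>0$ small enough, then
\[
\sqrt N(\hat\tau-\tau)\overset{d}{\longrightarrow}N(0,\E[\psi^2]),
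\]
where, for square-integrable functions $\rho_j$ defined in (\ref{rho}),
\[
\psi=\frac{\pi(Y)(\Delta-\mu_1)}{p}-\frac{(1-\pi(Y))(\Delta-\mu_0)}{1-p}
+\sum_{j=1}^m\frac{\rho_j(Y)\mathbf 1\{Z=z_j\}}{\PP(Z=z_j|Y)}\,(B_j-q_j(Y)).
\]
\end{theorem}

\section{Conclusion}\label{end}

Dependence of misreporting on outcomes biases DID, but it also carries information about who was treated. When false negatives and false positives respond to different indices of the outcomes, a few correlated reports generically identify the ATT without an instrument or a distributional assumption. Condition (\ref{threshold}) gives the exact number needed.

The index dimensions must be known. The limit theory covers the two designs of Assumption \ref{as:est} and is pointwise, and we have not studied the estimator in finite samples. Because identification fails under non-differential errors, inference that remains valid close to that case is an open problem.

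\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aigner, D. J. (1973): ``Regression with a binary independent variable subject to errors of observation,'' \emph{Journal of Econometrics}, 1, 49--59.
\item Akivis, M. A. and V. V. Goldberg (2004): \emph{Differential Geometry of Varieties with Degenerate Gauss Maps}, Springer.
\item Allman, E. S., C. Matias, and J. A. Rhodes (2009): ``Identifiability of parameters in latent structure models with many observed variables,'' \emph{Annals of Statistics}, 37, 3099--3132.
\item Black, D. A., M. C. Berger, and F. A. Scott (2000): ``Bounding parameter estimates with nonclassical measurement error,'' \emph{Journal of the American Statistical Association}, 95, 739--748.
\item Chiantini, L. and C. Ciliberto (2006): ``On the concept of $k$-secant order of a variety,'' \emph{Journal of the London Mathematical Society}, 73, 436--454.
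\item Denteh, A. and D. K\'edagni (2026): ``Misclassification in difference-in-differences models,'' arXiv:2207.11890, version of May 2026.
\item DiTraglia, F. J. and C. Garc\'ia-Jimeno (2019): ``Identifying the effect of a mis-classified, binary, endogenous regressor,'' \emph{Journal of Econometrics}, 209, 376--390.
\item Hall, P. and X.-H. Zhou (2003): ``Nonparametric estimation of component distributions in a multivariate mixture,'' \emph{Annals of Statistics}, 31, 201--224.
\item H\"ardle, W. and T. M. Stoker (1989): ``Investigating smooth multiple regression by the method of average derivatives,'' \emph{Journal of the American Statistical Association}, 84, 986--995.
\item Henry, M., Y. Kitamura, and B. Salani\'e (2014): ``Partial identification of finite mixtures in econometric models,'' \emph{Quantitative Economics}, 5, 123--144.
\item Hilbert, D. (1902): ``Mathematical problems,'' \emph{Bulletin of the American Mathematical Society}, 8, 437--479.
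\item Hu, Y. (2008): ``Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution,'' \emph{Journal of Econometrics}, 144, 27--61.
\item Kane, T. J., C. E. Rouse, and D. Staiger (1999): ``Estimating returns to schooling when schooling is misreported,'' NBER Working Paper 7235.
\item Kasahara, H. and K. Shimotsu (2022): ``Identification of regression models with a misclassified and endogenous binary regressor,'' \emph{Econometric Theory}, 38; arXiv:1904.11143.
\item Kreider, B., J. V. Pepper, C. Gundersen, and D. Jolliffe (2012): ``Identifying the effects of SNAP (food stamps) on child health outcomes when participation is endogenous and misreported,'' \emph{Journal of the American Statistical Association}, 107, 958--975.
\item Lang, S. (2002): \emph{Algebra}, revised 3rd ed., Springer.
\item Lewbel, A. (2007): ``Estimation of average treatment effects with misclassification,'' \emph{Econometrica}, 75, 537--551.
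\item Mahajan, A. (2006): ``Identification and estimation of regression models with misclassification,'' \emph{Econometrica}, 74, 631--665.
\item Negi, A. and D. S. Negi (2022): ``Difference-in-differences with a misclassified treatment,'' arXiv:2208.02412.
\item Newey, W. K. (1997): ``Convergence rates and asymptotic normality for series estimators,'' \emph{Journal of Econometrics}, 79, 147--168.
\item Nguimkeu, P., A. Denteh, and R. Tchernis (2019): ``On the estimation of treatment effects with endogenous misreporting,'' \emph{Journal of Econometrics}, 208, 487--506.
\item Poirier, D. J. (1980): ``Partial observability in bivariate probit models,'' \emph{Journal of Econometrics}, 12, 209--217.
\item Terracini, A. (1911): ``Sulle $V_k$ per cui la variet\`a degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario,'' \emph{Rendiconti del Circolo Matematico di Palermo}, 31, 392--396.
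\item Ura, T. (2018): ``Heterogeneous treatment effects with mismeasured endogenous treatment,'' \emph{Quantitative Economics}, 9, 1335--1370.
\end{list}

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\section{Proofs}

Put $k=\max(k_0,k_1)$, and write $\im$ for the column space of a matrix. To \emph{shrink} an open set is to replace it by a nonempty open subset. We start by showing that a competitor with the right lines has the right endpoints.

\begin{lemma}\label{lem:ends}
Suppose that on an open set $U$ condition (a) of Assumption \ref{as:curv} holds, $\rank\nabla(t_1,t_0)>k$, and $\tilde e$ is parallel to $e$. Then $\tilde\pi=\pi$, $\tilde r_0=r_0$ and $\tilde r_1=r_1$ on $U$.
\end{lemma}

\begin{proof}
The point $\tilde r_d$ lies on the line through $q$ with direction $e$. Hence $\tilde r_d=xr_1+(1-x)r_0$, where $x=\iota'(\tilde r_d-r_0)/\gamma$ is smooth. Differentiating,
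\[
\nabla\tilde r_d=e\,\nabla x+x\,\nabla A_1\nabla t_1+(1-x)\nabla A_0\nabla t_0 .
\]
The columns of $[e,\nabla A_1,\nabla A_0]$ are independent. So if $x\notin\{0,1\}$, the right side has rank at least $\rank\nabla(t_1,t_0)>k$. The left side has rank at most $k_d\le k$. Thus each $\tilde r_d(y)$ equals $r_0(y)$ or $r_1(y)$. Since $\gamma$ and $\tilde\gamma$ are positive, $\tilde r_d=r_d$, and then (\ref{mix}) gives $\tilde\pi=\pi$.
\end{proof}

On $(0,1)\times O_1\times O_0$ define
\[
\Psi(x,s_1,s_0)=xA_1(s_1)+(1-x)A_0(s_0),
\]
so that $q=\Psi\circ w$ and $\nabla\Psi=[A_1-A_0,\;x\nabla A_1,\;(1-x)\nabla A_0]$. On the open set where $\nabla\Psi$ has rank $\ell$, let $Q=\nabla\Psi(\nabla\Psi'\nabla\Psi)^{-1}\nabla\Psi'$. The projection $Q$ does not depend on $x$. This is Terracini's observation.

Call a smooth map on an open subset of $\R^\ell$ \emph{thin} if, at each point, its Taylor coefficients of order at most $\nu$ generate a field of transcendence degree $O(\nu^{n-1})$ over $\mathbb Q$. The coefficients of $\Psi$ and $Q$ are rational functions, over $\mathbb Q$, of $x$ and of the derivatives of $A_0$ and $A_1$ of order at most $\nu+1$. There are at most $1+2m\binom{\nu+1+k}{k}$ such numbers. So if $k\le n-1$, the maps $\Psi$ and $(\Psi,Q)$ are thin, both for the true structure and for every competitor.

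\begin{lemma}\label{lem:count}
Let $w$ satisfy Assumption \ref{as:rich}. Suppose that $F\circ w=\tilde F\circ\tilde w$ on a nonempty open set $U$, where $F$ and $\tilde F$ are thin and $\tilde w$ is smooth. Then, after shrinking $U$,
\[
\im\nabla F(w(y))\subset\im\nabla\tilde F(\tilde w(y))\qquad\text{for all }y\in U .
\]
\end{lemma}

\begin{proof}
Shrink $U$ so that $\nabla\tilde F(\tilde w(y))$ has constant rank. The orthogonal projection $\Pi(y)$ onto the complement of its column space is then smooth. Put $C(y)=\Pi(y)\nabla F(w(y))$. By continuity, it is enough to show that $C(y_0)=0$ at each $y_0\in U$ where (a) and (b) of Assumption \ref{as:rich} hold.

Differentiating the identity gives $C\nabla w=0$. By (a), $C(y_0)$ therefore vanishes if its columns indexed by $\mathcal I$ do. Suppose instead that some row $c$ of $C$ has $c_i(y_0)\ne0$ for some $i\in\mathcal I$.

Fix $\nu\ge1$. Let $\mathcal P$ be the space of real polynomials in $h\in\R^n$ of degree at most $\nu$ with no constant term. Its dimension is $M_\nu=\binom{n+\nu}{n}-1$. Let $W$ and $\tilde W$ be the Taylor polynomials of degree $\nu$ of $w(y_0+h)-w(y_0)$ and $\tilde w(y_0+h)-\tilde w(y_0)$. Let $F_\nu$ and $\tilde F_\nu$ be those of $F(w(y_0)+\cdot)$ and $\tilde F(\tilde w(y_0)+\cdot)$. Then
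\begin{equation}\label{taylor}
F_\nu(W(h))\equiv\tilde F_\nu(\tilde W(h))\qquad\text{modulo terms of degree above }\nu .
\end{equation}
Let $\mathbb L$ be the field generated over $\mathbb K_{y_0}$ by the coefficients of $F_\nu$ and $\tilde F_\nu$. By thinness, its transcendence degree over $\mathbb K_{y_0}$ is $\theta_\nu=O(\nu^{n-1})$. Let $\mathbb F$ be generated over $\mathbb L$ by the coefficients of $W$ and $\tilde W$.

Consider derivations $\delta:\mathbb F\to\R$, that is, additive maps obeying the product rule, that vanish on $\mathbb L$. Apply them to polynomials coefficient by coefficient. The coordinates of $\delta W$ outside $\mathcal I$ vanish, so the vectors $\delta W$ form a real linear subspace $\mathcal V$ of $\mathcal P^{\mathcal I}$. We bound its dimension from both sides.

\emph{Lower bound.} By (b), the $|\mathcal I|M_\nu$ coefficients of the coordinates of $W$ in $\mathcal I$ are algebraically independent over $\mathbb K_{y_0}$. At least $|\mathcal I|M_\nu-\theta_\nu$ of them are therefore algebraically independent over $\mathbb L$. In characteristic zero, a derivation over $\mathbb L$ can take arbitrary values on an algebraically independent set (Lang, 2002, Chapter VIII, \S5). Hence $\dim\mathcal V\ge|\mathcal I|M_\nu-\theta_\nu$.

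\emph{Upper bound.} Applying $\delta$ to (\ref{taylor}) gives $\nabla F_\nu(W)\,\delta W\equiv\nabla\tilde F_\nu(\tilde W)\,\delta\tilde W$. The two Jacobians agree with the exact ones through degree $\nu-1$, and $\delta W$ and $\delta\tilde W$ have no constant term. So
\[
\nabla F(w(y_0+h))\,\delta W(h)-\nabla\tilde F(\tilde w(y_0+h))\,\delta\tilde W(h)=O(|h|^{\nu+1}).
\]
Multiplying by $\Pi(y_0+h)$ yields $c(y_0+h)\,\delta W(h)=O(|h|^{\nu+1})$. Because $c_i(y_0)\ne0$, this determines the polynomial $\delta W_i$ linearly from the other coordinates of $\delta W$. Hence $\dim\mathcal V\le(|\mathcal I|-1)M_\nu$.

The two bounds give $M_\nu\le\theta_\nu$ for every $\nu$. This is impossible, since $M_\nu$ grows like $\nu^n/n!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Fix a competitor and a nonempty open set $U\subset\mathcal Y$. We show that the two structures agree somewhere in $U$. Continuity and (\ref{att}) then finish the proof.

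At a point satisfying Assumption \ref{as:rich}, every set of rows of $\nabla w$ has maximal rank. Indeed, the rows outside $\mathcal I$ are independent, so some maximal minor is a nonzero polynomial over $\mathbb K_y$ in the entries of the remaining rows. In particular, $\rank\nabla(t_1,t_0)=\min(n,k_0+k_1)>k$. Shrink $U$ so that this inequality and both parts of Assumption \ref{as:curv} hold throughout $U$.

\emph{The tangent spaces agree.} Apply Lemma \ref{lem:count} to $\Psi\circ w=\tilde\Psi\circ\tilde w$. After shrinking, $T(y)\subset\im\nabla\tilde\Psi(\tilde w(y))$. Since $\dim T(y)=\ell$ and $\nabla\tilde\Psi$ has $\ell$ columns, the two spaces are equal. Thus $\tilde Q$ is defined near $\tilde w(U)$, and $Q\circ w=\tilde Q\circ\tilde w$ on $U$.

\emph{The lines agree.} Apply Lemma \ref{lem:count} to $F=(\Psi,Q)$ and $\tilde F=(\tilde\Psi,\tilde Q)$. Both Jacobians have rank $\ell$, so after shrinking they have the same column space. As $\tilde Q$ does not depend on $x$, the first column of $\nabla\tilde F$ is $(\tilde e,0)$. At each $y\in U$ there is therefore a vector $u=(u_x,u_1,u_0)$ with
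\[
\nabla\Psi\,u=\tilde e,\qquad \partial_uQ=0 .
\]
Differentiate the identity $Q\nabla A_d=\nabla A_d$ in the direction $u$. This gives $(I-Q)\nabla^2A_d[u_d,v]=0$ for all $v$, so $u_d=0$ by Assumption \ref{as:curv}(b). Hence $\tilde e=u_xe$, and Lemma \ref{lem:ends} applies.
\end{proof}

\begin{lemma}\label{lem:arcs}
Let $k_0=k_1=1$ and $a,b\ge1$. Suppose that no arc of $A_0$ or $A_1$ lies in an affine subspace of dimension at most $a+b$. Then, for $(s_1,s_0)$ in a dense open subset of $O_1\times O_0$, the following vectors are independent:
\[
A_1(s_1)-A_0(s_0),\quad A_1^{(1)}(s_1),\dots,A_1^{(a)}(s_1),\quad A_0^{(1)}(s_0),\dots,A_0^{(b)}(s_0).
\]
\end{lemma}

\begin{proof}
Suppose that a smooth curve $c$ has $c,c^{(1)},\dots,c^{(j)}$ dependent throughout an interval. Then on a subinterval $c$ lies in a linear subspace of dimension at most $j$. To see this, take the least $j$ for which dependence holds on some subinterval, and shrink that subinterval so that $c,\dots,c^{(j-1)}$ are independent. Their span is closed under differentiation and hence constant.

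Applied to $c=A_1^{(1)}$, this shows that the first $a$ derivatives of $A_1$ are independent for a dense set of $s_1$. Fix such an $s_1$, and let $c(s_0)$ be the class of $A_1(s_1)-A_0(s_0)$ modulo their span. If $c,\dots,c^{(b)}$ were dependent throughout an interval, an arc of $A_0$ would lie in an affine subspace of dimension at most $a+b$. So independence holds on a dense set, which is clearly open.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Lemma \ref{lem:arcs} with $(a,b)=(2,1)$ and $(1,2)$ gives both conditions of Assumption \ref{as:curv} on a dense open set of index values. Under Assumption \ref{as:rich}, the map $(t_1,t_0)$ has rank two, and so is open, on a dense open subset of $\mathcal Y$. The preimage of that set of index values is therefore dense, and Theorem \ref{thm:id} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
(a) Let $V_j$ be the span of $e$ and the first $j$ derivatives of $A_0$ and $A_1$. Fix a competitor and a nonempty open set $U$. By Lemma \ref{lem:arcs} with $a=b=3$, we can shrink $U$ so that $(s,t)=(t_1,t_0)$ are coordinates, $\chi\ne0$, and $\dim V_3=7$. With subscripts denoting derivatives, (\ref{mix}) gives
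\begin{gather*}
q_s=\pi_se+\pi A_1^{(1)},\qquad q_t=\pi_te+(1-\pi)A_0^{(1)},\\
q_{st}-\frac{\pi_t}{\pi}q_s+\frac{\pi_s}{1-\pi}q_t=\pi(1-\pi)\chi\,e .
\end{gather*}
Hence $V_1=\spn\{q_s,q_t,q_{st}\}$. Modulo $V_1$ we have $q_{ss}\equiv\pi A_1^{(2)}$ and $q_{tt}\equiv(1-\pi)A_0^{(2)}$. For any direction $v$,
\begin{equation}\label{cubic}
\partial_v^3q\equiv\pi(\partial_vt_1)^3A_1^{(3)}+(1-\pi)(\partial_vt_0)^3A_0^{(3)}\pmod{V_2}.
\end{equation}
So for $j=2,3$ the derivatives of $q$ of orders $1$ to $j$ span $V_j$. They also lie in $\tilde V_j$, whose dimension is at most $2j+1$. Thus $\tilde V_2=V_2$ and $\tilde V_3=V_3$, and $\tilde A_1^{(3)},\tilde A_0^{(3)}$ form a basis of $V_3/V_2$.

Equation (\ref{cubic}) holds for the competitor as well. The cubic forms $(d\tilde t_1)^3$ and $(d\tilde t_0)^3$ therefore span the same plane as $(ds)^3$ and $(dt)^3$. A cube $(\alpha\,ds+\beta\,dt)^3$ lies in that plane only if $\alpha\beta=0$. After shrinking $U$, one of $\tilde t_0,\tilde t_1$ is thus a function of $s$ alone and the other is a function of $t$ alone. It follows that $q_s,q_t,q_{st}\in\tilde V_1$, so $\tilde V_1=V_1$.

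Now write $\tilde e=ce+\alpha A_1^{(1)}+\beta A_0^{(1)}$ with smooth coefficients. The first derivatives of $\tilde e$ lie in $\tilde V_1=V_1$. Modulo $V_1$, they equal $\alpha A_1^{(2)}$ and $\beta A_0^{(2)}$. Hence $\alpha=\beta=0$. Lemma \ref{lem:ends} shows that the structures agree on $U$, and continuity extends this to $\mathcal Y$.

(b) Fix $v\in\mathcal S$, keep the indices, and put
\[
\tilde A_1=\frac{aA_1+\varepsilon v}{a+\varepsilon},\qquad
\tilde A_0=\frac{bA_0-\varepsilon v}{b-\varepsilon},\qquad
\tilde\pi=\frac{a(t_1)+\varepsilon}{a(t_1)+b(t_0)} .
\]
For small $\varepsilon>0$ this satisfies Assumption \ref{as:index} and leaves $q$ unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stag}]
Take $\Psi=\sum_gx_gA_g(s_g)$ with $\sum_gx_g=1$. The maps $\Psi$ and $(\Psi,Q)$ are again thin, and $Q$ does not depend on the weights. As in the proof of Theorem \ref{thm:id}, two applications of Lemma \ref{lem:count} show, after shrinking, that $\nabla\tilde\Psi$ has full column rank and that each $\tilde r_g-\tilde r_0$ lies in the span of the $r_h-r_0$. The points $\tilde r_g$ are therefore distinct, and $\tilde r_g=\sum_hx_hr_h$ with smooth weights that sum to one. If two weights $x_h,x_{h'}$ were nonzero, then, as in Lemma \ref{lem:ends},
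\[
\rank\nabla\tilde r_g\ge\rank\nabla(t_h,t_{h'})=\min(n,2k)>k,
\]
which is impossible. So the $\tilde r_g$ are a permutation of the $r_g$, and the labeling condition makes it the identity. The $r_g$ are affinely independent, so $\tilde\pi_g=\pi_g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Sufficiency.} Assume (\ref{threshold}) and fix a rational point $y\in\mathcal Y$. Take a nonzero integer polynomial in finitely many derivatives of $w$ at $y$. It is nonzero on a dense open subset of $\mathcal M$, because those derivatives can be moved freely by adding small polynomials to $w$.

The structures that satisfy both conditions of Assumption \ref{as:curv} at $y$ also form an open set. To see that it is dense, let $\iota_m$ be the last unit vector and $P$ the projection onto $T(y)$. Both conditions hold if $[e,\nabla A_1,\nabla A_0]$ has rank $\ell$ and the two bilinear forms $\iota_m'(I-P)\nabla^2A_d$ are nonsingular. After clearing denominators, this says that a polynomial in the values, Jacobians and Hessians of $A_0,A_1$ does not vanish. The polynomial is not identically zero: since $m>\ell$, we can take the $\ell$ columns to be the first $\ell$ unit vectors and $\nabla^2A_d[u,v]=(u'v)\iota_m$. Its arguments can be moved freely by adding small quadratics to $A_0$ and $A_1$.

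On the intersection of these countably many dense open sets, Assumption \ref{as:curv} holds, and so does Assumption \ref{as:rich} with $\mathcal I$ containing all coordinates. Theorem \ref{thm:id} applies.

\emph{Necessity of $1\le k_d\le n-1$.} Suppose that $k_0=0$ or $k_1\ge n$. For a constant $c$ near one, put
\[
\tilde\pi=c\pi,\qquad \tilde r_0=r_0,\qquad \tilde r_1=r_0+(r_1-r_0)/c .
\]
The function $\tilde r_1$ has index $t_1$ in the first case and index $y$ in the second, so this is a competitor. By (\ref{att}),
\begin{equation}\label{scale}
\tilde\tau=\tau\,\frac{1-p}{1-cp},
\end{equation}
which differs from $\tau$ when $\tau\ne0$ and $c\ne1$. The cases $k_1=0$ and $k_0\ge n$ are symmetric. The structures with $\tau\neq0$ form a nonempty open set.

\emph{Necessity of $m>\ell$.} Let $m\le\ell$. Choose a structure in $\mathcal M$ with $\tau\ne0$ in which $A_0$ and $A_1$ are affine, have constant first coordinates, and have linear parts that together span $\iota^\perp$. This is possible because $m-1\le k_0+k_1$. At this structure and at all nearby ones, $\nabla\Psi(w(y))$ has rank $m$ on the closed cube.

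For any such structure, replace $A_1$ by $A_1+\varepsilon\iota$. By the implicit function theorem and compactness, for small $\varepsilon$ there is a smooth $w_\varepsilon=w+\nabla\Psi(w)'u_\varepsilon$, with $u_0=0$, that reproduces $q$. This is a competitor, and
\[
\partial_\varepsilon w_\varepsilon\big|_{\varepsilon=0}=-\pi\,\nabla\Psi'(\nabla\Psi\nabla\Psi')^{-1}\iota .
\]
At the chosen structure the first row of $\nabla\Psi$ is $(\gamma,0,\dots,0)$ with $\gamma$ constant, so $\partial_\varepsilon\pi_\varepsilon=-\pi/\gamma$. By (\ref{scale}), $\partial_\varepsilon\tau_\varepsilon=-\tau p/\{(1-p)\gamma\}\ne0$. This derivative is continuous in the structure, so the ATT is unidentified on a neighborhood. Finally, every residual set meets every nonempty open set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{The formula.} In both designs, $\nabla(t_1,t_0)$ has full row rank and both conditions of Assumption \ref{as:curv} hold everywhere.

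In design (I), step 1 follows from $\nabla q=\nabla\Psi\nabla w$. In design (II), $P_2$ projects onto $V_2$. By (\ref{cubic}), the equations for $\Lambda$ say that $\nabla t_d\,\Lambda\,\nabla t_d'=0$ for $d=0,1$. They determine $\Lambda$ up to scale, and $\sum\Lambda_{ab}\partial_a\partial_bq$ is then a nonzero multiple of $q_{st}$ plus first derivatives of $q$. Step 1 thus gives $V_1=T$.

For step 2, write $\xi\in T$ as $ce+\nabla A_1u_1+\nabla A_0u_0$, and extend it to nearby $y$ with $c,u_1,u_0$ fixed. Differentiating $P\xi=\xi$ in a direction $v$ gives
\[
(\partial_vP)\xi=(I-P)\big(\nabla^2A_1[u_1,\partial_vt_1]+\nabla^2A_0[u_0,\partial_vt_0]\big).
\]
The pair $(\partial_vt_1,\partial_vt_0)$ is arbitrary, so this vanishes for all $v$ exactly when $u_1=u_0=0$.

For step 3, let $C_d=(I-\bar e\iota')\nabla A_d$. The matrix $[C_1,C_0]$ has rank $\ell-1$, and
\[
(I-\bar e\iota')\nabla q=\pi C_1\nabla t_1+(1-\pi)C_0\nabla t_0,\qquad
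\nabla\bar e=(C_1\nabla t_1-C_0\nabla t_0)/\gamma .
\]
So $H$ acts as $1/(\pi\gamma)$ on $\im C_1$, as $-1/\{(1-\pi)\gamma\}$ on $\im C_0$, and as zero on the orthogonal complement of their sum. This proves (\ref{formula}).

At the true $q$, each group of singular values or eigenvalues used in the recipe is separated from the others. The recipe is therefore a smooth function $\Gamma$ of the derivatives of $q$ of order at most five, on a neighborhood of the compact set of their true values. Let $c_{j\kappa}(y)$ be the derivative of $\Gamma$ with respect to $\partial^\kappa q_j$ at the truth, and put $\mathcal L_j=\sum_{|\kappa|\le5}c_{j\kappa}\partial^\kappa$. The functions $c_{j\kappa}$ are smooth on the closed cube. Define
\begin{equation}\label{rho}
h=\frac{\Delta-\mu_1}{p}+\frac{\Delta-\mu_0}{1-p},\qquad
\rho_j=\frac1f\sum_{|\kappa|\le5}(-1)^{|\kappa|}\,\partial^\kappa(fh\,c_{j\kappa}).
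\end{equation}
Assumption \ref{as:est}(b) gives $\E[\rho_j(Y)^2]<\infty$.

\emph{The series regression.} The argument follows Newey (1997). Below, $C$ denotes constants that depend on neither $K$ nor $\zeta$. Let $\omega_j$ be the measure with density $f(y)\PP(Z=z_j|Y=y)$, and let $g$ have degree at most $K\ge2$ in each coordinate. Markov's polynomial inequality gives $\|\partial_ag\|_\infty\le2K^2\|g\|_\infty$. Hence $|g|\ge\|g\|_\infty/2$ on a subcube of side $1/(4nK^2)$, and this subcube has $\omega_j$-measure at least $K^{-C}$. It follows that
\[
\|g\|_{C^5}\le K^C\|g\|_{L^2(\omega_j)} .
\]
Let $b_j$ be the vector of an $L^2(\omega_j)$-orthonormal basis of these polynomials, and put
\[
S_j=\frac1N\sum_i\mathbf 1\{Z_i=z_j\}\,b_j(Y_i)\,(B_{ij}-q_j(Y_i)).
\]
By Chebyshev's inequality, both $S_j$ and the deviation of the sample Gram matrix from the identity are $O_p(K^CN^{-1/2})$. Since $q_j$ is smooth, its polynomial approximation error in $C^5$ falls faster than any power of $K$ by Jackson's theorem, and so is $O(N^{-1})$. Therefore
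\[
\|\hat q_j-q_j-b_j'S_j\|_{C^5}=O_p(K^C/N).
\]
Take $\zeta$ small enough that each of the finitely many remainders $K^C/N$ in this proof is $o(N^{-1/2})$. With probability approaching one, the derivatives of $\hat q$ lie in the domain of $\Gamma$. A second-order expansion then gives, uniformly in $y$,
\[
\hat\pi-\pi=\textstyle\sum_j(\mathcal L_jb_j)'S_j+O_p(K^C/N).
\]

\emph{The second step.} Let $\psi_0$ denote the first two terms of $\psi$. Expanding the two ratios in $\hat\tau$,
\[
\hat\tau-\tau=\frac1N\sum_i\psi_0(Y_i)+\sum_j\Big\{\frac1N\sum_ih(Y_i)\,\mathcal L_jb_j(Y_i)\Big\}'S_j+O_p(K^C/N).
\]
Replacing the term in braces by its expectation costs another $O_p(K^C/N)$. Since $f$ and its derivatives vanish on the boundary, integration by parts shows that this expectation is $\int\rho_jb_jf=\int\alpha_jb_j\,d\omega_j$, where $\alpha_j=\rho_j/\PP(Z=z_j|Y=\cdot)$. The $j$th summand becomes
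\[
\frac1N\sum_i\alpha_{jK}(Y_i)\,\mathbf 1\{Z_i=z_j\}\,(B_{ij}-q_j(Y_i)),
\]
where $\alpha_{jK}$ is the $L^2(\omega_j)$ projection of $\alpha_j$ onto the polynomials. Polynomials are dense in $L^2(\omega_j)$, so $\alpha_{jK}\to\alpha_j$ in that norm. The residuals are bounded and have conditional mean zero, so replacing $\alpha_{jK}$ by $\alpha_j$ costs $o_p(N^{-1/2})$. Thus
\[
\hat\tau-\tau=\frac1N\sum_i\psi_i+o_p(N^{-1/2}),
\]
and the central limit theorem completes the proof.
\end{proof}

\end{document}
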